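# Inductive Deep Modeling with Spectral Transfer: Global Training in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Known convex formulations of ReLU network training give up either exactness or polynomial running time. We show that both can be kept if the hidden weights are not required to commute. An ordinary layer applies its transfer function to a diagonal matrix, whereas a *spectral* layer applies it to the eigenvalues of an arbitrary symmetric matrix. For every fixed depth, every convex Lipschitz loss and arbitrary data, a norm-constrained spectral ReLU network can be trained to within $\epsilon$ of its global optimum over all widths, in time polynomial in the input size and $\log(1/\epsilon)$. The result is a feedforward network whose objective is, up to $\epsilon$, no worse than that of any ordinary network with the same depth and norm bounds. The model has a dimension-free generalization bound, provably outperforms kernel methods, and recovers a ReLU neuron from linearly many samples.

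## 1. Introduction

Multi-layer networks learn their features together with their predictor. This coupling accounts for much of their success, and it also makes training nonconvex. A long-standing aim has been a model that learns features through a prescribed nonlinearity, predicts by a forward pass, and can still be trained globally in polynomial time.

Unbounded width makes two-layer training convex (Bengio et al., 2005; Bach, 2017), but it does not make it easy. With ReLU and weight decay, achieving a small constant relative error is NP-hard (Wang & Pilanci, 2023). Accordingly, exact convex programs have size exponential in the rank of the data (Pilanci & Ergen, 2020) or involve completely positive (CP) cones (Sahiner et al., 2020; Prakhya et al., 2024). Programs of polynomial size are exact for two layers with quadratic activations (Bartan & Pilanci, 2021), and approximate for ReLU on random data (Kim & Pilanci, 2024). Kernel relaxations cover any fixed depth (Zhang et al., 2016; Goel et al., 2017), but their features are fixed in advance.

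Another line of work relaxes the kernel matrices of the latent layers (Aslan et al., 2013; 2014). Ganapathiraman et al. (2018) made this approach inductive by using transfers that are gradients of convex potentials, including ones that do not act elementwise. Their ReLU model has two layers and leads to a CP program, which is solved up to a constant factor. That guarantee concerns the relaxed objective, and does not pass to the network extracted from it. They left open the effect of other transfers and the recovery properties of such relaxations.

This paper shows that a non-elementwise transfer can remove the relaxation gap altogether. We replace the vector of preactivations by a symmetric matrix and apply ReLU to its eigenvalues. Ordinary networks are the diagonal case (§2). For rational transfers, training at any depth is then *exactly* a convex program with semidefinite constraints (§3). Rational approximation extends this to ReLU at a polylogarithmic cost per layer, which gives a polynomial-time algorithm at every fixed depth (§4). Generalization and recovery guarantees follow in §5.

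The ingredients have precedents. Eigenvalue rectification appears in SPDNet (Huang & Van Gool, 2017). Learned matrix pencils appear in O'Reilly & Chandrasekaran (2021), Cook et al. (2024) and Shtoff (2026). These models are trained by local methods. The closest mathematical results are the convex Positivstellensätze for noncommuting variables (Helton et al., 2012; Pascoe, 2018; Volčič, 2021). They reduce eigenvalue optimization over matrices of all sizes to one semidefinite program (SDP), and we borrow their idea of compressing operators to a finite subspace. Their programs are indexed by all words up to a given length, so their size is exponential in the degree. Ours is indexed only by the vectors that the forward pass visits on the training set, in the spirit of Barnum et al. (2003) and of Krylov model reduction (Benner et al., 2015). This allows the degree to grow, as ReLU requires.

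## 2. Spectral Transfer Functions

We write $A'$ for the transpose, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. For $f:\mathbb R\to\mathbb R$ and a symmetric matrix with eigendecomposition $Z=\sum_k z_k\mathbf q_k\mathbf q_k'$, let
$$f(Z)=\sum\nolimits_k f(z_k)\,\mathbf q_k\mathbf q_k'.$$
If $f$ is continuous and nondecreasing with antiderivative $F$, this map is the gradient of the convex potential $\operatorname{tr}F(Z)$ (Lewis, 1996). For ReLU, $f(z)=[z]_+$, it is the projection onto the positive semidefinite cone.

A *spectral network* with $L$ hidden layers and width $h$ maps $\mathbf x\in\mathbb R^n$ to $\hat{\mathbf y}(\mathbf x)\in\mathbb R^m$ by
$$
\begin{aligned}
Z_1&=\textstyle\sum_{i=1}^n x_iW_i+bD_1,\\
Z_l&=B_l'f(Z_{l-1})B_l-C_l'f(Z_{l-1})C_l+bD_l\qquad(2\le l\le L),\\
\boldsymbol\phi&=f(Z_L)\mathbf v,\qquad \hat{\mathbf y}=U'\boldsymbol\phi .
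\end{aligned}\tag{1}
$$
Here $b\ge0$ is a fixed bound on the biases, $U\in\mathbb R^{h\times m}$ and $\mathbf v\in\mathbb R^h$. The hidden weights are $h\times h$ matrices, with $W_i$ and $D_l$ symmetric. They are *admissible* if
$$\sum\nolimits_iW_i^2\preceq I,\qquad B_l'B_l+C_l'C_l\preceq I,\qquad D_l^2\preceq I.\tag{2}$$
Each constraint says that a *block* of weights, stacked in a column, is a contraction. Hence, for every matrix $E$,
$$\Big\|\sum\nolimits_ix_iW_i\Big\|\le\|\mathbf x\|,\qquad \|B_l'EB_l-C_l'EC_l\|\le\|E\|.\tag{3}$$

Given examples $\mathbf x_1,\dots,\mathbf x_t$ and convex losses $\ell_j$ that encode the labels, the training problem is
$$J^*=\inf\ \sum_{j=1}^t\ell_j(\hat{\mathbf y}(\mathbf x_j))+\lambda\Omega\qquad\text{s.t. (2) and }\ \Omega:=\tfrac12\big(\|U\|_F^2+\|\mathbf v\|^2\big)\le\rho,\tag{4}$$
where $\lambda\ge0$ and $\rho>0$. The infimum is over all weights and **all widths**. If $\lambda>0$ and the losses are nonnegative, taking $\rho\ge\sum_j\ell_j(\mathbf 0)/\lambda$ gives the purely penalized problem.

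**Ordinary networks.** Consider an elementwise network with $L$ hidden layers and biases in $[-b,b]$. Suppose the incoming weights of each unit have $\ell_2$ norm at most 1 in the first layer, and $\ell_1$ norm at most 1 in the later hidden layers. Let $\mathbf u_k\in\mathbb R^m$ be the output weights of unit $k$ in the last hidden layer.

**Proposition 1.** *Every such network is computed by an admissible spectral network with diagonal $Z_l$ and $\Omega=\sum_k\|\mathbf u_k\|$.*

Omitted proofs are in Appendix A. For ReLU with $L=1$ and $b=0$, the cost $\sum_k\|\mathbf u_k\|$ is the usual weight decay after rescaling each unit. Conversely, commuting $W_i$ can be diagonalized together, which gives an ordinary network of cost at most $\Omega$. So the NP-hard two-layer problem is precisely (4) with the extra constraints $W_iW_k=W_kW_i$. Our main result is that (4) itself is tractable.

Assume that all numerical inputs are rational, and that each $\ell_j$ is $\kappa$-Lipschitz and can be evaluated to any precision in polynomial time. For a 1-Lipschitz $f$ and $\epsilon\in(0,1)$, set
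$$R_0=\Big\lceil\max\{1,b,|f(0)|,\max_j\|\mathbf x_j\|\}\Big\rceil,\qquad \mu=\log\big(4LR_0(2+t\kappa\rho/\epsilon)\big).$$

**Theorem 1.** *Fix a 1-Lipschitz piecewise linear $f$ with finitely many pieces and rational coefficients, such as ReLU, leaky ReLU or hard tanh. A deterministic algorithm returns a feasible network for (4) with objective at most $J^*+\epsilon$ and width at most*
$$\bar N=m+t\,(cL\mu)^{2L},$$
*where $c$ depends only on $f$. Its running time is polynomial in $\bar N$ and the input length. For any other 1-Lipschitz $f$ computable in polynomial time, the same holds with $\bar N=m+t\,e^{cL^2\mu}$.*

The theorem makes no assumption on the data. The next two sections prove it.

## 3. Convex Deep Modeling

In this section the transfer is rational: $f=P/Q$ with $P(z)=\sum_{k=0}^KP_kz^k$, $Q(z)=\sum_{k=0}^KQ_kz^k$ and $K\ge1$. We assume that for some $R\ge1$,
$$|Q|\ge1\text{ on }[-R,R],\qquad \|Z_l(\mathbf x_j)\|\le R,\qquad \|f(Z_l(\mathbf x_j))\|\le R\tag{5}$$
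for all $l$, $j$ and all admissible weights. If $Q$ has no real zero, then (3) and induction on $l$ supply such an $R$, after multiplying $P$ and $Q$ by a constant.

### 3.1. The forward pass as a linear system

The prediction uses $f(Z_L)$ only through its product with one vector. We describe this product by equations that are linear in a list of unknown vectors and affine in the weights.

Fix $\mathbf x$. We define a system $\mathcal Z_l(\mathbf a\to\mathbf e)$ that enforces $\mathbf e=Z_l\mathbf a$, and a system $\mathcal R_l(\mathbf a\to\mathbf e)$ that enforces $\mathbf e=f(Z_l)\mathbf a$. Every copy of a subsystem has its own auxiliary unknowns.

- $\mathcal Z_1(\mathbf a\to\mathbf e)$ is the single equation $\mathbf e=\sum_ix_iW_i\mathbf a+bD_1\mathbf a$.
- $\mathcal R_l(\mathbf a\to\mathbf e)$ has auxiliary unknowns $\mathbf p_0,\dots,\mathbf p_K$. It consists of the systems $\mathcal Z_l(\mathbf p_{k-1}\to\mathbf p_k)$ for $1\le k\le K$, and the equations
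$$\sum\nolimits_kQ_k\mathbf p_k=\mathbf a,\qquad \mathbf e=\sum\nolimits_kP_k\mathbf p_k.$$
- $\mathcal Z_l(\mathbf a\to\mathbf e)$, for $l\ge2$, has auxiliary unknowns $\mathbf a_B,\mathbf a_C,\mathbf e_B,\mathbf e_C$. It consists of $\mathcal R_{l-1}(\mathbf a_B\to\mathbf e_B)$, $\mathcal R_{l-1}(\mathbf a_C\to\mathbf e_C)$, and
$$\mathbf a_B=B_l\mathbf a,\qquad \mathbf a_C=C_l\mathbf a,\qquad \mathbf e=B_l'\mathbf e_B-C_l'\mathbf e_C+bD_l\mathbf a.$$

Let $n_l$ be the number of equations in $\mathcal R_l$, which is also its number of unknowns other than $\mathbf a$. Then $n_1=K+2$ and $n_l=K(2n_{l-1}+3)+2$, so $n_l\le(4K)^l$.

**Lemma 1.** *Let $H=\max\{1,\sum_k|P_k|,\sum_k|Q_k|\}$ and $S=20HKR^{K+1}$. For admissible weights of any width:*

*(i) For every $\mathbf a$, the system $\mathcal R_l(\mathbf a\to\mathbf e)$ has a solution with $\mathbf e=f(Z_l)\mathbf a$ in which every unknown has norm at most $R^{Kl}\|\mathbf a\|$.*

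*(ii) If every equation holds up to a residual of norm at most $\xi$, then $\|\mathbf e-f(Z_l)\mathbf a\|\le S^l\xi$.*

Now take one copy of $\mathcal R_L(\mathbf v\to\boldsymbol\phi_j)$ for each example $\mathbf x_j$. Collect $\mathbf v$, the columns of $U$ and all other unknowns as the columns of $V\in\mathbb R^{h\times N}$, where
$$N=m+1+tn_L\le m+1+t(4K)^L.$$
Each equation has the form
$$\sum\nolimits_A AV\boldsymbol\alpha_A=\mathbf 0,\tag{6}$$
where $A$ ranges over the identity, the hidden weights and their transposes. The coefficient vectors $\boldsymbol\alpha_A\in\mathbb R^N$ depend only on the data, $b$, $P$ and $Q$. Neither they nor $N$ depend on the width.

### 3.2. Exact convex reformulation

We change variables to $G=V'V$ and $M_A=V'AV$. Thus $G$ is symmetric, $M_A$ is symmetric for the symmetric weights, and we set $M_I:=G$ and $M_{A'}:=M_A'$. For each block $(A_1,\dots,A_k)$ in (2), impose
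$$\begin{pmatrix}G&M_{A_1}'&\cdots&M_{A_k}'\\ M_{A_1}&G&&\\ \vdots&&\ddots&\\ M_{A_k}&&&G\end{pmatrix}\succeq0.\tag{7}$$

**Lemma 2.** *(i) Admissible weights and any $V$ give matrices that satisfy (7).*

*(ii) Conversely, let $G\neq0$ and $M_A$ satisfy (7). Factor $G=V'V$ with $V$ of full row rank, and define each weight by $A=(V^+)'M_AV^+$, where $V^+$ is the pseudoinverse. These weights are admissible, and $V'AV=M_A$.*

*Proof.* Let $\mathcal L$ be the matrix in (7) with $I$ in place of $G$ and $A_i$ in place of $M_{A_i}$. By the Schur complement, $\mathcal L\succeq0$ if and only if $\sum_iA_i'A_i\preceq I$. In (i), the matrix (7) equals $(I\otimes V)'\mathcal L(I\otimes V)$.

In (ii), $VV^+=I$, so congruence of (7) by $I\otimes V^+$ gives $\mathcal L\succeq0$. Moreover $V'AV=\Pi M_A\Pi$, where $\Pi=V^+V$ is the orthogonal projector onto the range of $G$. The principal submatrix $\left(\begin{smallmatrix}G&M_A'\\M_A&G\end{smallmatrix}\right)$ is positive semidefinite, so both $M_A$ and $M_A'$ vanish on $\ker G$. Hence $\Pi M_A\Pi=M_A$. □

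Index the entries of $G$ by the names of the columns of $V$, and put $\omega(G)=\frac12(\operatorname{tr}G[U,U]+G[\mathbf v,\mathbf v])$. We arrive at the convex program
$$
\begin{aligned}
\min_{G,M}\quad&\sum\nolimits_j\ell_j(G[U,\boldsymbol\phi_j])+\lambda\,\omega(G)\\
\text{s.t.}\quad&(7),\qquad\omega(G)\le\rho,\qquad \sum\nolimits_AM_A\boldsymbol\alpha_A=\mathbf 0\ \text{ for every equation (6)}.
\end{aligned}\tag{8}
$$
For the hinge or squared loss this is an SDP.

**Theorem 2.** *For a rational transfer satisfying (5), problems (4) and (8) have the same value. Every feasible point of (8) yields a feasible network of width at most $N$ with the same objective. In particular, the infimum in (4) is attained at width $N$.*

*Proof.* Given a feasible network, Lemma 1(i) provides $V$ satisfying (6). Multiplying (6) by $V'$ and using Lemma 2(i) gives a feasible point of (8). It has the same objective because $G[U,\boldsymbol\phi_j]=U'\boldsymbol\phi_j$ and $\omega(G)=\Omega$.

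Conversely, take a feasible point of (8). If $G=0$, use the zero network. Otherwise construct $V$ and the hidden weights by Lemma 2(ii), and read $U$ and $\mathbf v$ from the columns of $V$. For each equation,
$$V'\sum\nolimits_AAV\boldsymbol\alpha_A=\sum\nolimits_AM_A\boldsymbol\alpha_A=\mathbf 0.$$
Since $V'$ is injective, (6) holds. By Lemma 1(ii) with $\xi=0$, the column $\boldsymbol\phi_j$ equals $f(Z_L(\mathbf x_j))\mathbf v$ in the new network. That network therefore predicts $G[U,\boldsymbol\phi_j]$ on $\mathbf x_j$ and has $\Omega=\omega(G)$.

Finally, narrower networks can be padded with zeros, and the feasible networks of width $N$ form a compact set on which the objective is continuous. □

**Why the reformulation is exact.** Passing to (8) and back compresses each weight to the span of the vectors that the forward pass visits. Compression preserves (2) and (6). It does not preserve commutativity, which is why the argument fails for ordinary networks. The proof also shows that the attainable latent kernels $(\boldsymbol\phi_i'\boldsymbol\phi_j)_{ij}$ form a linear image of the feasible set of (8). This set plays the role that the CP cone has in Ganapathiraman et al. (2018).

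## 4. Optimization

Two steps remain. ReLU must be replaced by a rational function with an error that is uniform over all widths. The reconstruction must also tolerate an inexact solution of (8). Algorithm 1 summarizes the procedure.

> **Algorithm 1: Global training of a spectral network**
> 1. Approximate $f$ on $[-4LR_0,4LR_0]$ by a rational function $r$.
> 2. Build the equations (6) for $r$.
> 3. Minimize the objective of (8) over the thickened feasible set (10).
> 4. Set $V=G^{1/2}$ and $A=V^{-1}M_AV^{-1}$, and read $U,\mathbf v$ from $V$.
> 5. Rescale and round, and return the network (1) with the original transfer $f$.

### 4.1. Width-independent approximation

Lipschitz functions need not be Lipschitz in the spectral norm, but they fail only by logarithmic factors. Farforovskaya's inequality (see Aleksandrov & Peller, 2010, §1) states that if $f$ is 1-Lipschitz, $A$ and $B$ are symmetric with spectra in $[-R,R]$, and $s=\|A-B\|>0$, then
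$$\|f(A)-f(B)\|\le c_0\,s\,\big(1+\log_2^2(2R/s)\big),\tag{9}$$
where $c_0$ is an absolute constant.

**Lemma 3.** *Let $f$ be 1-Lipschitz and $|f-r|\le\delta\le R$ on $[-R,R]$. Let $Z_l$ and $\tilde Z_l$ be computed from the same input and admissible weights, with transfers $f$ and $r$ respectively. If all their spectra lie in $[-R,R]$, then for an absolute constant $c_1$,*
$$\|f(Z_L)-r(\tilde Z_L)\|\le\big(c_1\log(2R/\delta)\big)^{2(L-1)}\delta.$$

*Proof.* Inequality (9) implies $\|f(A)-f(B)\|\le\Lambda\max\{s,\delta\}$ with $\Lambda=O(\log^2(2R/\delta))$. This is immediate for $s\ge\delta$. For $s<\delta$, write $\log(2R/s)=\log(2R/\delta)+\log(\delta/s)$ and use that $u\log^2(1/u)$ is bounded on $(0,1]$.

Let $e_l=\|f(Z_l)-r(\tilde Z_l)\|$, so that $e_1\le\delta$. By (3), $\|Z_l-\tilde Z_l\|\le e_{l-1}$, and therefore $e_l\le\Lambda\max\{e_{l-1},\delta\}+\delta$. It follows that $e_L\le(\Lambda+1)^{L-1}\delta$. □

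### 4.2. Solving the program in finite precision

**Proposition 2.** *Given $P$, $Q$ and $R$ with rational entries satisfying (5), a feasible network of width $N$ that is $\epsilon$-optimal for the transfer $P/Q$ can be computed in time polynomial in $N$ and the input length.*

*Proof.* Let $\bar\alpha\ge1$ be an integer bounding $\sum_A\|\boldsymbol\alpha_A\|$ in every equation. For $\eta\in(0,1)$, let $\mathcal K$ be the set of $(G,M)$ that satisfy (7) and
$$
\begin{gathered}
G\succeq\eta I,\qquad \operatorname{tr}G\le2\rho NR^{2KL}+3N\eta,\qquad\omega(G)\le\rho+3N\eta,\\
\Big\|\sum\nolimits_AM_A\boldsymbol\alpha_A\Big\|\le3\bar\alpha\eta\quad\text{for every equation (6)}.
\end{gathered}\tag{10}
$$
Below, $O^*$ hides factors that do not depend on $\eta$ and whose logarithms are polynomial in $N$ and the input length.

Take any feasible network, form $(G,M)$ from the solution in Lemma 1(i), and add $2\eta I$ to $G=M_I$. The result lies in $\mathcal K$, and its objective has grown by at most $\lambda N\eta$. So the minimum over $\mathcal K$ is at most $J^*+\lambda N\eta$.

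The set $\mathcal K$ is convex, and it is bounded because (7) gives $\|M_A\|\le\|G\|$. Consider the point where $G=2\eta I$ and $M_A=0$ for all hidden weights. It stays in $\mathcal K$ when each matrix is perturbed by at most $\eta/(n+3)$ in spectral norm. Membership of a rational point can be tested in polynomial time.

The ellipsoid method minimizes a Lipschitz convex function over such a body to accuracy $\eta$, in time polynomial in the dimension and the bit lengths of these data (Grötschel et al., 1988, Theorem 4.3.13). Moving its nearly feasible output slightly toward the center makes it feasible. We obtain $(G,M)\in\mathcal K$ with objective at most $J^*+O^*(\eta)$.

Apply Lemma 2(ii) with $V=G^{1/2}$. The weights are admissible. Since $\|V^{-1}\|\le\eta^{-1/2}$, each equation (6) has residual at most $3\bar\alpha\sqrt\eta$. Shrink $V$ and the weights by a factor $1-O^*(\eta)$ and round them to rationals, so that $\Omega\le\rho$ and (2) hold exactly. The residuals remain $O^*(\sqrt\eta)$.

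By Lemma 1(ii), the prediction on $\mathbf x_j$ is within $O^*(\sqrt\eta)$ of $G[U,\boldsymbol\phi_j]$. The objective of the network is thus at most $J^*+O^*(\sqrt\eta)$, and an $\eta$ of polynomial bit length suffices. □

*Proof of Theorem 1.* Let $R=4LR_0$, and suppose $|f-r|\le\delta\le1$ on $[-R,R]$. By (3) and induction, under either transfer the preactivation of layer $l$ on a training example has norm at most $(3l-1)R_0$. Its image under the transfer has norm at most $(3l+1)R_0\le R$.

Since $\|U\|\|\mathbf v\|\le\rho$, Lemma 3 shows that the two objectives differ on every feasible network by at most
$$t\kappa\rho\,\big(c_1\log(2R/\delta)\big)^{2(L-1)}\delta .$$
This is at most $\epsilon/4$ for some $\delta$ with $\log(1/\delta)=O(L\mu)$, because $\log L\le\mu$. An $\epsilon/2$-optimal network for $r$ is then $\epsilon$-optimal for $f$. By Proposition 2, it remains to construct $r$.

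We use Newman's approximation, as Telgarsky (2017) did for ordinary networks. For $k\ge9$, let $\pi(z)=\prod_{i=0}^{k-1}(z+e^{-i/\sqrt k})$. Newman (1964) proved that
$$\Big|\,|z|-z\,\frac{\pi(z)-\pi(-z)}{\pi(z)+\pi(-z)}\Big|\le3e^{-\sqrt k}\qquad\text{on }[-1,1].$$
The coefficients of the numerator and denominator are at most $2^{k+1}$. The denominator is even, with nonnegative coefficients and constant term at least $e^{-k^2}$. So rounding all coefficients to $O(k^2)$ bits keeps the denominator above $e^{-k^2}/2$ and the error below $4e^{-\sqrt k}$.

A piecewise linear $f$ is an affine function plus a fixed linear combination of shifted absolute values. Rescaling and adding their approximants gives $r=P/Q$ of degree $K=O(\log^2(R/\delta))=O(L^2\mu^2)$. After normalizing so that $|Q|\ge1$, its coefficients have polynomial bit length. Hence $N\le m+t(cL\mu)^{2L}$.

For a general 1-Lipschitz $f$, use a rounded Bernstein polynomial of degree $K=O(R^2/\delta^2)=e^{O(L\mu)}$. □

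**Computational complexity.** For two-layer ReLU networks the width is $m+O(t\mu^2)$, and (8) has $O(n)$ matrix variables of that order. For deeper networks, $(cL\mu)^{2L}\le L^{O(L)}e^{\mu}$. The running time is therefore also bounded by $L^{O(L)}$ times a polynomial in the input length, $m$ and $e^\mu$, whose degree does not depend on $L$. A test prediction takes $L$ eigendecompositions and $O(n+L)$ further matrix operations. It needs no training data and no optimization.

## 5. Generalization and Recovery

Enlarging a model can make training easy simply by letting it memorize. We show that this is not what happens here. Let $m=1$ and $b=0$, and let $\mathcal F$ be the set of functions computed by admissible networks of any width with $\Omega\le1$. For i.i.d. inputs and uniform random signs $\sigma_j$, define
$$\mathfrak R_t=\mathbb E\sup_{g\in\mathcal F}\frac1t\sum\nolimits_j\sigma_jg(\mathbf x_j).$$
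By symmetrization and contraction, an $\epsilon$-optimal solution of (4) with $\lambda=0$ has expected excess risk at most $2\kappa\rho\,\mathfrak R_t+\epsilon/t$ over the class $\rho\mathcal F$.

**Theorem 3.** *(i) Let $f$ be 1-Lipschitz with $f(0)=0$, and let $0<\epsilon<1/2$. For every distribution on the unit ball of any dimension, $\mathfrak R_t\le\epsilon$ whenever*
$$\log t\ge c_L\big(\epsilon^{-1}\log^{2(L-1)}(1/\epsilon)\big)^L,$$
*where $c_L$ depends only on $L$.*

*(ii) Let $L=1$, let $f$ be a polynomial of degree $d$, and put $q=\lceil d/2\rceil$. For inputs uniform on $\{\pm1\}^n$ with $n\ge2$, and $t\ge n^q\log n$,*
$$\mathfrak R_t\le c_f\sqrt{n^q\log n/t}.$$

For $L=1$, part (i) gives the $e^{O(1/\epsilon)}$ sample size that Goel et al. (2017) obtain for a ReLU with a kernel predictor. Its proof adapts their polynomial approximation argument and that of Zhang et al. (2016).

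Part (ii) separates the model from all kernel methods. Take $f(z)=z^d$. The identity
$$x_1\cdots x_d=\frac1{2^dd!}\sum_{\mathbf s\in\{\pm1\}^d}s_1\cdots s_d\,(s_1x_1+\dots+s_dx_d)^d$$
represents each parity of degree $d$ with $\Omega=d^{d/2}/d!\le1$. Solving (8) with the absolute loss therefore learns each of them to any constant error from $O(n^{\lceil d/2\rceil}\log n)$ samples. The squared error is small too, since $\|g\|_2\le e^d\|g\|_1$ for polynomials of degree $d$ on the cube (O'Donnell, 2014, Theorem 9.22).

A kernel predictor lies in a space of dimension at most $t$ that does not depend on the labels. By Bessel's inequality, its squared error averaged over these parities is at least $1-t/\binom nd$. It thus needs order $n^d$ samples.

Finally, the ReLU model has a recovery property of the kind sought by Ganapathiraman et al. (2018). Wang et al. (2022) proved recovery results for the exponential-size program of ordinary networks. The next theorem holds for the larger class that Theorem 1 can optimize.

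**Theorem 4.** *There are absolute constants $c_2,c_3>0$ with the following property. Let $L=1$, let $f$ be ReLU, and fix a unit vector $\mathbf w$. Draw $t\ge c_2n$ standard Gaussian inputs. With probability at least $1-c_2e^{-c_3t}$, for all $\xi\in[0,1]$ and all $g\in\mathcal F$,*
$$\max_j\big|g(\mathbf x_j)-[\mathbf w'\mathbf x_j]_+\big|\le\xi\quad\Longrightarrow\quad\big|g(\mathbf x)-[\mathbf w'\mathbf x]_+\big|\le12\sqrt\xi\,\|\mathbf x\|\ \text{ for all }\mathbf x\in\mathbb R^n.$$

In particular, every interpolating network of minimum $\Omega$ equals the teacher everywhere.

## 6. Conclusions and Future Work

Applying ReLU to eigenvalues gives a deep, parametric and inductive model that contains ordinary norm-bounded networks. At every fixed depth it can be trained globally in polynomial time on arbitrary data. Its optimal value is also a computable lower bound on the optimum of ordinary networks, although the network returned is in general not diagonal.

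Three questions remain. Our width bound is exponential in the depth, and we do not know whether this is necessary. The algorithm relies on a general convex solver, so a practical method will have to exploit the sparsity of (6). Recovery for ReLU is proved only for one neuron, and it is open which larger teachers are recovered.

## A. Proofs

### Proof for Proposition 1

Duplicate units until each unit below the last hidden layer feeds exactly one unit. Let $W_i$ be diagonal, holding the $i$-th incoming weight of each first-layer unit. Let $bD_l$ be diagonal, holding the biases of layer $l$.

If unit $k$ of layer $l-1$ feeds unit $k'$ with weight $a$, set $(B_l)_{kk'}=\sqrt{[a]_+}$ and $(C_l)_{kk'}=\sqrt{[-a]_+}$. Set all other entries to zero, and pad to a common width. Distinct columns have disjoint supports. So each $Z_l$ is diagonal and holds the ordinary preactivations, and $B_l'B_l+C_l'C_l$ is diagonal and holds the incoming $\ell_1$ norms. Thus (2) holds.

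Finally, take $v_k=\sqrt{\|\mathbf u_k\|}$, and let row $k$ of $U$ be $\mathbf u_k'/v_k$, or zero if $v_k=0$. □

### Proof for Lemma 1

(i) In $\mathcal R_l$ take $\mathbf p_k=Z_l^kQ(Z_l)^{-1}\mathbf a$. Then $\mathbf e=f(Z_l)\mathbf a$, and by (5) these vectors have norm at most $R^K\|\mathbf a\|$. For $l\ge2$, the copies of $\mathcal R_{l-1}$ receive the inputs $B_l\mathbf p_k$ and $C_l\mathbf p_k$, whose norms are at most $\|\mathbf p_k\|$. The claim follows by induction.

(ii) Suppose that residuals of size $\xi$ cause an output error of at most $\gamma\xi$ in $\mathcal Z_l$, where $\gamma\ge1$. Then in $\mathcal R_l$ we have $\|\mathbf p_k-Z_l^k\mathbf p_0\|\le KR^K\gamma\xi$ for all $k$. So both $\|Q(Z_l)\mathbf p_0-\mathbf a\|$ and $\|\mathbf e-P(Z_l)\mathbf p_0\|$ are at most $2HKR^K\gamma\xi$. Since $P(Z_l)=f(Z_l)Q(Z_l)$,
$$\|\mathbf e-f(Z_l)\mathbf a\|\le(1+R)\,2HKR^K\gamma\xi\le\tfrac15S\gamma\xi .$$
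For $l=1$ we may take $\gamma=1$. For $l\ge2$, induction gives $\|\mathbf e_B-f(Z_{l-1})B_l\mathbf a\|\le(S^{l-1}+R)\xi$ inside $\mathcal Z_l(\mathbf a\to\mathbf e)$, and likewise for $\mathbf e_C$. So we may take $\gamma=1+2(S^{l-1}+R)\le5S^{l-1}$. □

### Proof for Theorem 3

Write $\mathbf u$ for $U$. By rescaling $\mathbf u$ and $\mathbf v$ inversely, assume $\|\mathbf u\|,\|\mathbf v\|\le1$.

(i) Jackson's theorem, followed by a slight rescaling, gives a polynomial $r$ of degree at most $K=O(1/\delta)$, with $K\ge2$, such that $|f-r|\le\delta$ and $|r|\le1$ on $[-1,1]$. Under either transfer all spectra lie in $[-1,1]$. By Lemma 3, replacing $f$ by $r$ changes every output by at most $\epsilon/2$, for some $\delta=\Theta_L(\epsilon/\log^{2(L-1)}(1/\epsilon))$.

The Chebyshev coefficients of $r$ are at most 2 in absolute value, and the absolute coefficients of the $k$-th Chebyshev polynomial sum to at most $3^k$. So the absolute coefficients of $r$ sum to at most $3^{K+1}$.

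Consider formal sums $E=\sum_wx_wE_w$ over words $w=(i_1,\dots,i_k)$, with matrix coefficients $E_w$ and $x_w=x_{i_1}\cdots x_{i_k}$. Multiply them by concatenating words, and define
$$\nu(E)=\sum_k\Big\|\sum_{|w|=k}E_w'E_w\Big\|^{1/2}.$$
Each summand is the spectral norm of a stacked column, so $\nu$ is subadditive. It is also submultiplicative, because for homogeneous $E$ and $F$,
$$\sum_{w,w'}F_{w'}'E_w'E_wF_{w'}\preceq\nu(E)^2\sum_{w'}F_{w'}'F_{w'}.$$
The map $E\mapsto B_l'EB_l-C_l'EC_l$ has the form $T'\operatorname{diag}(E,-E)T$ with $\|T\|\le1$, so it does not increase $\nu$.

We have $\nu(\tilde Z_1)\le1$ and $\nu(r(\tilde Z_l))\le3^{K+1}\max\{1,\nu(\tilde Z_l)\}^K$. Hence $\nu(r(\tilde Z_L))\le\bar\nu=e^{O(K^L)}$. It follows that
$$\mathbf u'r(\tilde Z_L)\mathbf v=\sum_{k\le K^L}\langle\mathbf c_k,\mathbf x^{\otimes k}\rangle\qquad\text{with }\|\mathbf c_k\|\le\bar\nu.$$
Since $\mathbb E\|\sum_j\sigma_j\mathbf x_j^{\otimes k}\|\le\sqrt t$, we obtain $\mathfrak R_t\le\epsilon/2+(K^L+1)\bar\nu/\sqrt t$. This proves (i).

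(ii) Let $\mathbf g(\mathbf x)=\sum_T\mathbf g_T\prod_{i\in T}x_i$ be a vector-valued function of degree at most $k$ on the cube, and write $\|\mathbf g\|_2^2=\mathbb E\|\mathbf g(\mathbf x)\|^2=\sum_T\|\mathbf g_T\|^2$. The coefficient of $Z_1\mathbf g$ at $T$ is
$$\sum_{i\in T}W_i\mathbf g_{T\setminus i}+\sum_{i\notin T}W_i\mathbf g_{T\cup i}.$$
By Cauchy–Schwarz and (2), the squared norms of the first sums total at most $(k+1)\|\mathbf g\|_2^2$. The row $(W_1,\dots,W_n)$ is a contraction, so those of the second sums total at most $k\|\mathbf g\|_2^2$. Therefore $\|Z_1\mathbf g\|_2\le2\sqrt{k+1}\,\|\mathbf g\|_2$. It follows that $\mathbb E\|Z_1^k\mathbf v\|^2\le4^kk!$, and likewise for $\mathbf u$.

We now use a balanced flattening, as in Mu et al. (2014). Let $\boldsymbol\chi(\mathbf x)\in\{\pm1\}^{N_q}$ list the parities of degree at most $q$, so that $N_q\le(n+1)^q$ and $\mathbb E\boldsymbol\chi\boldsymbol\chi'=I$. For $k\le d$, write $k=k_1+k_2$ with $k_1,k_2\le q$. Then $Z_1^{k_1}\mathbf u=A_1\boldsymbol\chi$ and $Z_1^{k_2}\mathbf v=A_2\boldsymbol\chi$, where $\|A_1\|_F^2,\|A_2\|_F^2\le4^qq!$. So $\mathbf u'Z_1^k\mathbf v=\boldsymbol\chi'A_1'A_2\boldsymbol\chi$, and $A_1'A_2$ has nuclear norm at most $4^qq!$. Summing over the monomials of $f$,
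$$\mathfrak R_t\le\frac{O_f(1)}t\,\mathbb E\Big\|\sum_j\sigma_j\boldsymbol\chi(\mathbf x_j)\boldsymbol\chi(\mathbf x_j)'\Big\|.$$
The summands are independent and centered, with norm $N_q$ and second moment $N_qI$. The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) bounds the expectation by $\sqrt{2tN_q\log(2N_q)}+\frac13N_q\log(2N_q)$. This proves (ii). □

### Proof for Theorem 4

The class $\mathcal F$ is invariant under rotations, so take $\mathbf w$ to be the first coordinate vector and write $\mathbf x_j=(s_j,\mathbf z_j)$. All sums over $j$ below are restricted to the $p$ examples with $s_j\ge3$.

*A certificate.* By Chernoff's bound, $p$ is at least a constant fraction of $t$ with the stated probability. The $\mathbf z_j$ are standard Gaussian and independent of the $s_j$. For large $c_2$, the following two events therefore also hold with the stated probability:

- $\sum_j\mathbf z_j\mathbf z_j'\preceq2pI$, by the standard bound on the norm of a Gaussian matrix.
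- Every closed halfspace through the origin contains at least $p/3$ of the $\mathbf z_j$, by the VC inequality.

Consider the compact convex set $\{\sum_ja_j\mathbf z_j:0\le a_j\le1,\ \sum_ja_j\ge p/3\}$. It contains the origin. Otherwise some $\boldsymbol\theta$ would have positive inner product with all its points, which fails for $a_j=\mathbb 1[\boldsymbol\theta'\mathbf z_j\le0]$. Take $a_j$ representing the origin, and put $\beta_j=a_j/s_j$. Then
$$\Gamma:=\sum_j\beta_js_j^2\ge p,\qquad\sum_j\beta_js_j\mathbf z_j=\mathbf 0,\qquad\sum_j\beta_j\mathbf z_j\mathbf z_j'\preceq\tfrac23\Gamma I.\tag{11}$$

*Rigidity.* Let $g(\mathbf x)=\mathbf u'[Z_1(\mathbf x)]_+\mathbf v$ fit the data within $\xi$, and rescale so that $\|\mathbf u\|=\|\mathbf v\|\le1$. Write $Y_j=Z_1(\mathbf x_j)$ and $\tau=\sum_{i\ge2}\|W_i\mathbf v\|^2$. By (11) and (2),
$$\sum_j\beta_j\|Y_j\mathbf v\|^2\le\Gamma\big(\|W_1\mathbf v\|^2+\tfrac23\tau\big)\le\Gamma(1-\tau/3).\tag{12}$$
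We have $\mathbf u'[Y_j]_+\mathbf v\ge(1-\xi)s_j$, which together with (12) gives $\|\mathbf u\|\ge1-\xi$. Also $\|Y_j\mathbf v\|^2=\|[Y_j]_+\mathbf v\|^2+\|[-Y_j]_+\mathbf v\|^2$. Expanding the square therefore gives
$$\sum_j\beta_j\Big(\|[Y_j]_+\mathbf v-s_j\mathbf u\|^2+\|[-Y_j]_+\mathbf v\|^2\Big)\le\Gamma(2\xi-\tau/3).\tag{13}$$
Hence $\tau\le6\xi$ and $\sum_j\beta_j\|Y_j\mathbf v-s_j\mathbf u\|^2\le4\xi\Gamma$. By the middle identity of (11), the last sum is at least $\Gamma\|W_1\mathbf v-\mathbf u\|^2$. So $\|W_1\mathbf v-\mathbf u\|\le2\sqrt\xi$.

The same argument with $\mathbf u$ and $\mathbf v$ exchanged gives $\sum_j\beta_j\|[Y_j]_+\mathbf u-s_j\mathbf v\|^2\le2\xi\Gamma$. Now
$$([Y_j]_+\mathbf v-s_j\mathbf u)-([Y_j]_+\mathbf u-s_j\mathbf v)=([Y_j]_++s_jI)(\mathbf v-\mathbf u),$$
and the right side has norm at least $s_j\|\mathbf v-\mathbf u\|$. Squaring and summing with weights $\beta_j$ yields $\|\mathbf u-\mathbf v\|^2\le8\xi$. Consequently $\|W_1\mathbf v-\mathbf v\|\le5\sqrt\xi$ and $1-6\xi\le\mathbf u'\mathbf v\le1$.

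For any $\mathbf x$, the spectral theorem and Cauchy–Schwarz give
$$\|[Z_1(\mathbf x)]_+\mathbf v-[x_1]_+\mathbf v\|\le\|Z_1(\mathbf x)\mathbf v-x_1\mathbf v\|\le\sqrt{25\xi+6\xi}\,\|\mathbf x\|.$$
Taking the inner product with $\mathbf u$, we conclude that $|g(\mathbf x)-[x_1]_+|\le(6\sqrt\xi+6\xi)\|\mathbf x\|\le12\sqrt\xi\,\|\mathbf x\|$. □
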